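# A Midpoint Proof of Primal Recovery for the Dual Fast Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the minimization of a strongly convex function over a convex set under affine equality constraints, assuming that the dual problem has a solution and that the Lagrangian is maximized exactly. Anikin, Gasnikov, Dvurechensky, Tyurin, and Chernov bounded the number of steps after which the fast gradient method, started at the zero multiplier, yields a small duality gap and a small constraint residual. We give a short self-contained proof of their theorem, with the same iterates, averages, and stopping criterion. The proof consists of one expansion of a square and one telescoping sum. It uses no smoothness of the dual function, no convergence theorem for the method, and no bound on the iterates. It also shows that the gap is never positive and lowers the constant in the estimate from 18 to 8.

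**Keywords:** fast gradient method, strong convexity, affine constraints, dual problem, primal recovery, duality gap.

## 1. INTRODUCTION

This paper gives a shorter proof of the main result of [1], which is Theorem 2 there. That result concerns a 1-strongly convex function minimized over a convex set subject to $Ax=b$. The fast gradient method (FGM) is applied to the dual problem, starting from zero, and the exact maximizers of the Lagrangian are averaged. Let $L$ be the squared operator norm of $A$, and suppose that the dual problem has a solution of norm $R$. The theorem states that a duality gap of at most $\varepsilon$ and a residual of at most $\tilde\varepsilon$ are reached within

$$\max\left\{\sqrt{\frac{18LR^2}{\varepsilon}},\ \sqrt{\frac{18LR}{\tilde\varepsilon}}\right\} \tag{1}$$

steps.

The proofs of such estimates known to us have three stages.

1. The dual function is shown to have a Lipschitz continuous gradient [2], and hence a quadratic majorant.
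2. An inequality for the FGM with a free comparison point is derived, for example by estimate sequences [2], linear coupling [3], or a potential function [4, 5].
3. That inequality is rewritten in primal terms, and the comparison point is chosen or optimized.

In [1], the first stage and the one-step inequality of the second are quoted. The third stage uses a minimization over a ball of radius $3R$ and a separate induction that bounds the iterates. The closest other results, for other variants of the method, are [6–8]. In particular, [6] needs no bound on the iterates and already has the constant 8, but it quotes the first two stages. A recent account of the third stage is given in [9, Section 11]. In [10], primal-dual guarantees are extracted from an existing convergence certificate.

Our proof works with the Lagrangian throughout and does not pass through these stages. Strong convexity directly bounds the dual function after a gradient step by the Lagrangian at the *midpoint* of that step. The Lagrangian is affine in the multiplier, and evaluating it at the midpoint produces an exact difference of squares. Summation then bounds the gap and the residual together.

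Several ingredients are known. The midpoint bound is the usual decrease estimate for a gradient step, written differently. The weights in the sum and the affine relation between the sequences of the FGM are standard [3, 4]. Comparison with the zero multiplier, and the link between the dual displacement and the averaged residual, appear in [7]. The resulting inequality (12) is of the excessive gap type [11, 12] and can also be viewed as a perturbed Fenchel duality inequality [13]. Saddle-point readings of acceleration are developed in [14, 15]. Our contribution is the direct derivation, together with an example showing that the step count it gives for the method of [1] is attained.

Section 2 contains the complete proof and the example. Section 3 is not needed for the main result. It shows that the same computation also gives Theorem 1 of [1], on convex functions whose gradient is Lipschitz continuous on a ball. The restarted method of [1, Theorem 3] is not considered.

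## 2. DIRECT ESTIMATION OF THE DUALITY GAP AND THE RESIDUAL

Let $Q\subseteq\mathbb R^n$ be a nonempty convex set, let $A$ be an $m\times n$ matrix, and let $b\in\mathbb R^m$. We study the problem

$$g(x)\to\min_{Ax=b,\ x\in Q}, \tag{2}$$

where $g$ is 1-strongly convex in the $p$-norm, $1\le p\le 2$. That is, for $x,x'\in Q$ and $t\in[0,1]$,

$$g(tx+(1-t)x')\le tg(x)+(1-t)g(x')-\tfrac12t(1-t)\|x-x'\|_p^2.$$

The Lagrangian and the dual problem are

$$\Lambda(x,y)=\langle y,b-Ax\rangle-g(x),\qquad F(y)=\max_{x\in Q}\Lambda(x,y)\to\min_y. \tag{3}$$

The function $F$ is convex, being a maximum of affine functions. As in [1], we assume that the maximum in (3) is attained at a point $x(y)$ that is computed exactly, and that $F$ has a minimizer $y_*$. Put $R=\|y_*\|_2$. Let $L>0$ satisfy

$$\|Ax\|_2^2\le L\|x\|_p^2\quad\text{for all }x\in\mathbb R^n. \tag{4}$$

The choice in [1] is the least such $L$.

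The method has the parameters

$$\alpha_k=\frac{k+1}{2L},\qquad \tau_k=\frac{2}{k+1},\qquad S_N=\sum_{k=1}^N\alpha_k=\frac{N(N+3)}{4L}.$$

It starts from $u^0=z^0=0$ and computes, for $k=1,2,\dots$,

$$\begin{aligned}
y^k&=\tau_kz^{k-1}+(1-\tau_k)u^{k-1}, &\qquad r^k&=Ax(y^k)-b,\\
u^k&=y^k+r^k/L, & z^k&=z^{k-1}+\alpha_kr^k.
\end{aligned} \tag{5}$$

Its output after $N\ge1$ steps is the pair of convex combinations

$$x^N=\frac1{S_N}\sum_{k=1}^N\alpha_kx(y^k),\qquad
\tilde y^N=\frac{1}{N(N+3)}\left(\sum_{k=1}^{N-1}u^k+(N+1)^2u^N\right). \tag{6}$$

These are the method and the averages of [1, Section 3], where $r^k$ is written as $-\nabla F(y^k)$. We have only shifted the index of $\tau_k$ and given the name $u^k$ to the result of the gradient step.

**The midpoint inequality.** Fix $y$ and $x\in Q$, and put $r=Ax(y)-b$ and $s=Ax-b$. For $0<t<1$, strong convexity gives

$$F(y)\ge\Lambda\big(tx+(1-t)x(y),y\big)\ge t\Lambda(x,y)+(1-t)F(y)+\tfrac12t(1-t)\|x-x(y)\|_p^2.$$

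Subtract $(1-t)F(y)$, divide by $t$, and let $t\to0$. By (4), this yields $\Lambda(x,y)\le F(y)-\|s-r\|_2^2/(2L)$. Hence

$$\Lambda\Big(x,y+\frac rL\Big)=\Lambda(x,y)-\frac{\langle r,s\rangle}{L}
\le F(y)-\frac{\|r\|_2^2+\|s\|_2^2}{2L}.$$

Dropping $\|s\|_2^2$ and maximizing over $x\in Q$, we get

$$F\Big(y+\frac rL\Big)\le F(y)-\frac{\|r\|_2^2}{2L}=\Lambda\Big(x(y),\,y+\frac r{2L}\Big). \tag{7}$$

**Summation.** Let $w^k=(z^{k-1}+z^k)/2$. Since $\tau_k\alpha_k=1/L$, the midpoint of the $k$th gradient step is

$$y^k+\frac{r^k}{2L}=(1-\tau_k)u^{k-1}+\tau_kw^k.$$

The function $\Lambda(x(y^k),\cdot)$ is affine and does not exceed $F$. Therefore, (7) implies

$$F(u^k)\le(1-\tau_k)F(u^{k-1})-\tau_k\big(g(x(y^k))+\langle w^k,r^k\rangle\big). \tag{8}$$

Here the inner product is a difference of squares:

$$\alpha_k\langle w^k,r^k\rangle=\tfrac12\langle z^k+z^{k-1},z^k-z^{k-1}\rangle=\tfrac12\|z^k\|_2^2-\tfrac12\|z^{k-1}\|_2^2. \tag{9}$$

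Multiplying (8) by $\alpha_k/\tau_k=(k+1)^2/(4L)$ thus gives

$$\frac{(k+1)^2}{4L}F(u^k)-\frac{k^2-1}{4L}F(u^{k-1})+\alpha_kg(x(y^k))\le\tfrac12\|z^{k-1}\|_2^2-\tfrac12\|z^k\|_2^2. \tag{10}$$

The sum of these inequalities over $k=1,\dots,N$ is

$$\frac1{4L}\left(\sum_{k=1}^{N-1}F(u^k)+(N+1)^2F(u^N)\right)+\sum_{k=1}^N\alpha_kg(x(y^k))\le-\tfrac12\|z^N\|_2^2. \tag{11}$$

By (6) and the convexity of $F$ and $g$, the left-hand side is at least $S_N\big(F(\tilde y^N)+g(x^N)\big)$. On the right-hand side, $z^N=\sum_{k=1}^N\alpha_kr^k=S_N(Ax^N-b)$. Consequently,

$$F(\tilde y^N)+g(x^N)\le-\frac{S_N}{2}\|Ax^N-b\|_2^2. \tag{12}$$

On the other hand, $F(\tilde y^N)\ge F(y_*)\ge\Lambda(x^N,y_*)$, so the Cauchy–Schwarz inequality gives

$$F(\tilde y^N)+g(x^N)\ge F(y_*)+g(x^N)\ge-R\|Ax^N-b\|_2. \tag{13}$$

Comparing (12) with (13), we find $\|Ax^N-b\|_2\le2R/S_N$.

This bound is at most $\tilde\varepsilon$ when $N(N+3)\ge8LR/\tilde\varepsilon$. Since $N(N+3)\ge(N+1)^2$ for $N\ge1$, the integer $N=\max\{1,\lfloor\sqrt{8LR/\tilde\varepsilon}\rfloor\}$ suffices. We have proved the following theorem.

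**Theorem 1.** *Let $g$ be 1-strongly convex in the $p$-norm on the convex set $Q$, and let $L>0$ satisfy* (4). *Suppose that the maximum in* (3) *is attained for every $y$ and that $F$ has a minimizer of norm $R$. Then, for every $N\ge1$, method* (5), (6) *satisfies*

$$F(\tilde y^N)+g(x^N)\le0,\qquad \|Ax^N-b\|_2\le\frac{8LR}{N(N+3)}.$$

*Hence, for $\varepsilon,\tilde\varepsilon>0$, the stopping criterion*

$$F(\tilde y^N)+g(x^N)\le\varepsilon,\qquad\|Ax^N-b\|_2\le\tilde\varepsilon$$

*holds at every $N\ge1$ with $N(N+3)\ge8LR/\tilde\varepsilon$. In particular, the method stops after at most $\max\{1,\sqrt{8LR/\tilde\varepsilon}\}$ steps.*

This contains Theorem 2 of [1], because $\sqrt{8LR/\tilde\varepsilon}$ does not exceed (1). The output (6) exists only for $N\ge1$, so bound (1) must also be read as allowing the first step.

**Remark 1** (function values). The estimate of $|g(x^N)-g(x_*)|$ that accompanies the theorem in [1] follows as well. At $y=y_*$, inequality (7) forces $r=0$. Thus $x_*=x(y_*)$ is feasible and $F(y_*)=-g(x_*)$. Every feasible $x$ satisfies $-g(x)=\Lambda(x,y_*)\le F(y_*)$, so $x_*$ solves (2). Now (13) and Theorem 1 give

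$$0\le g(x_*)-g(x^N)\le\frac{8LR^2}{N(N+3)}.$$

**Remark 2** (the step count is attained). For every integer $K\ge1$, there is an instance on which the first $N$ with $N(N+3)\ge8LR/\tilde\varepsilon$ is $K+1$ and the method stops exactly at this step. Take

$$n=m=1,\quad Q=[-1,1],\quad A=L=1,\quad b=0,\quad g(x)=\frac{x^2}{2}-Rx,\quad R=\frac{K^2+5K+2}{8}.$$

Then $x(y)$ is the projection of $R-y$ onto $[-1,1]$. The function $F$ is nonnegative and vanishes only at $y_*=R$. We have $r^k=1$ whenever $y^k\le R-1$, so induction in (5) gives, for $1\le k\le K$,

$$y^k=\frac{k^2+5k-6}{8}\le R-1,\qquad u^k=\frac{k^2+5k+2}{8},\qquad z^k=\frac{k(k+3)}{4}.$$

Hence $Ax^N-b=1$ for all $N\le K$. Choose

$$\tilde\varepsilon=\frac{8R}{(K+1)(K+4)}=\frac{K^2+5K+2}{K^2+5K+4}<1.$$

The criterion fails during the first $K$ steps, and by Theorem 1 it holds at step $K+1$. Moreover, $8R/(K(K+3))\to1$ as $K\to\infty$, so the constant 8 in the residual bound cannot be lowered.

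## 3. APPLICATION TO CONVEX FUNCTIONS THAT ARE SMOOTH ON A BALL

Let $f$ be a differentiable convex function on $\mathbb R^m$ with a minimizer $y_*$ and minimum value $f_*$. Put $R=\|y_*\|_2$, and suppose that $\nabla f$ is $L$-Lipschitz on the ball $B=\{y:\|y-y_*\|_2\le R\}$. We run (5) with $r^k=-\nabla f(y^k)$ and write

$$\ell_k(y)=f(y^k)-\langle r^k,y-y^k\rangle$$

for the tangent function at $y^k$. Integration along a segment gives

$$f(v)\le f(y)+\langle\nabla f(y),v-y\rangle+\frac L2\|v-y\|_2^2,\qquad v,y\in B. \tag{14}$$

We first check that a gradient step does not leave $B$. Let $y\in B$ and $r=-\nabla f(y)$. Since $\nabla f(y_*)=0$, we have $\|r\|_2\le LR$, so $v=y_*-r/L$ lies in $B$. Convexity at $y$ and inequality (14) at $y_*$ yield

$$f_*+\langle r,y-y_*\rangle+\frac{\|r\|_2^2}{L}\le f(y)-\langle r,v-y\rangle\le f(v)\le f_*+\frac{\|r\|_2^2}{2L}.$$

Therefore $\|y+r/L-y_*\|_2\le\|y-y_*\|_2$, and $y+r/L\in B$.

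We now use induction on $N$. Suppose that $u^k,z^k\in B$ for $0\le k<N$, which is true for $N=1$. For $1\le k\le N$, we have $y^k\in B$ by the convexity of $B$, and then $u^k\in B$ by the preceding paragraph. Thus (14) gives the midpoint inequality

$$f(u^k)\le f(y^k)-\frac{\|r^k\|_2^2}{2L}=\ell_k\Big(y^k+\frac{r^k}{2L}\Big).$$

Apart from the midpoint inequality, the derivation of (8)–(11) used only that $\Lambda(x(y^k),\cdot)$ is an affine minorant of $F$ with slope $-r^k$ and value $-g(x(y^k))$ at zero. It therefore applies to $\ell_k$ and $f$. Together with the convexity of $f$, it gives

$$S_Nf(\tilde y^N)\le\sum_{k=1}^N\alpha_k\ell_k(0)-\tfrac12\|z^N\|_2^2.$$

Since $\sum_{k=1}^N\alpha_k\ell_k$ has slope $-z^N$, it follows that, for all $y$,

$$S_Nf(\tilde y^N)+\tfrac12\|y-z^N\|_2^2\le\sum_{k=1}^N\alpha_k\ell_k(y)+\tfrac12\|y\|_2^2. \tag{15}$$

Taking $y=y_*$ and using $\ell_k(y_*)\le f_*$, we obtain

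$$S_N\big(f(\tilde y^N)-f_*\big)+\tfrac12\|z^N-y_*\|_2^2\le\tfrac12R^2. \tag{16}$$

Hence $z^N\in B$, which completes the induction. With (15) and (16), this proves the assertions of [1, Theorem 1].

**Theorem 2.** *Let $f$ be convex and differentiable on $\mathbb R^m$ with a minimizer $y_*$. Let $\nabla f$ be $L$-Lipschitz, $L>0$, on the ball $B$ with center $y_*$ and radius $R=\|y_*\|_2$. Then all points $y^k,u^k,z^k$ generated by* (5) *from $u^0=z^0=0$ with $r^k=-\nabla f(y^k)$ lie in $B$. Moreover, for every $N\ge1$,*

$$f(\tilde y^N)\le\frac1{S_N}\min_y\left\{\sum_{k=1}^N\alpha_k\ell_k(y)+\tfrac12\|y\|_2^2\right\},\qquad f(\tilde y^N)-f_*\le\frac{2LR^2}{N(N+3)}.$$

**Remark 3.** An arbitrary starting point $u^0=z^0$ in Theorem 2 is reduced to zero by a translation. Then $R=\|z^0-y_*\|_2$, and $\|y\|_2^2$ is replaced by $\|y-z^0\|_2^2$.
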